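# A Converse of the Minimax Theorem for Globally Stable Semicontinuous Bi-functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h(x,y)$ be a real-valued bi-function on a product of two compact convex sets, lower semicontinuous in $x$ and upper semicontinuous in $y$. We prove that $h(x,y)+f(x)-g(y)$ satisfies the minimax equality for all continuous convex $f$ and $g$ if and only if $h$ is convex-concave except along segments over which it is additively separable. In particular, a real analytic bi-function on a product of convex bodies has this property if and only if it is convex-concave or separable. On noncompact closed convex sets, under growth and nonseparability assumptions, stability with an attained maximum is equivalent to convex-concavity together with a closedness condition. For continuous $h$ on compact sets with a unique maximizer in $y$, we also characterize stability under perturbations of $x$ alone. We apply the results to Lagrangian duality for nonconvex programs on compact convex sets, and give an analogue for analytic two-person games with multidimensional interaction.

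**Key words:** *converse minimax theorem, global stability, nonconvex bi-functions, Lagrangian duality, potential games*

**Mathematics Subject Classification:** *49K35, 90C26, 90C46, 91A05*

## 1 Introduction

Duality in optimization and the theory of zero-sum games both rest on the minimax equality

$$\inf_{x\in A}\sup_{y\in B}h(x,y)=\sup_{y\in B}\inf_{x\in A}h(x,y). \tag{1.1}$$

It holds for semicontinuous convex-concave bi-functions on compact convex sets. Since von Neumann [10], a central question has been how much convexity it really needs. Convexity has been replaced by convexlikeness [1], quasiconvexity [14] and connectedness conditions [4, 7]. See [13] for a survey and [15] for recent nonconvex results.

In applications, one usually needs (1.1) for a family of problems in which the coupling $h$ is fixed while objectives and constraints vary. Gwinner, Jeyakumar and Lee [5] proved that, for convex-concave $h$, a closedness condition on conjugate functions characterizes the validity of

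$$\inf_{x\in A}\sup_{y\in B}\,[h(x,y)+f(x)]=\max_{y\in B}\inf_{x\in A}\,[h(x,y)+f(x)] \tag{1.2}$$

for all continuous convex $f$. Levine and Pomerol [8] had treated linear $f$. Here we drop the hypothesis of convex-concavity. Perturbations of $x$ alone do not see the linear structure of $B$, so we perturb both variables. We call $h$ *globally stable* if

$$\inf_{x\in A}\sup_{y\in B}\,[h(x,y)+f(x)-g(y)]=\sup_{y\in B}\inf_{x\in A}\,[h(x,y)+f(x)-g(y)] \tag{1.3}$$

for all continuous convex $f$ and $g$. On compact convex sets there are two evident classes of semicontinuous examples: the convex-concave bi-functions and the separable ones, $h(x,y)=\alpha(x)+\beta(y)$.

The aim of this paper is to describe all semicontinuous globally stable bi-functions on compact convex sets. Theorem 3.1 shows that they are exactly those in which convexity in $x$ and concavity in $y$ fail only along segments over which $h$ is separable. Thus the classical hypothesis is necessary wherever the variables interact. No continuity or differentiability is assumed.

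A familiar observation, usually attributed to Crouzeix, is that a function whose linear perturbations are all quasiconvex is convex. It shows that the *hypothesis* of Sion's theorem is stable only in the convex-concave case. Our result concerns the *conclusion*, so it limits every minimax theorem for semicontinuous bi-functions on compact convex sets, whatever its hypotheses. The closest converse results that we know of show that potential structure is necessary for the guaranteed existence of pure equilibria in certain classes of finite games [3, 6].

We also treat noncompact sets for nowhere separable $h$ satisfying a growth condition (Theorem 3.3), and (1.2) for continuous $h$ on compact sets with unique maximizers (Theorem 3.4). We do not have characterizations in these two settings without the extra assumptions. Section 4 characterizes stable Lagrangian duality and a stable Farkas lemma for nonconvex programs on compact convex sets. It also shows that an analytic two-person game with multidimensional interaction has a pure equilibrium under all convex perturbations exactly when it is convex or a weighted potential game, one weight being allowed to vanish.

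## 2 Preliminaries

Throughout, $A$ and $B$ are nonempty convex subsets of real Hausdorff locally convex spaces $X$ and $Y$, with duals $X'$ and $Y'$. The continuous convex functions $f$ and $g$ are real-valued and defined on $X$ and $Y$, respectively. A *rectangle* is a product of two closed segments, possibly points.

A bi-function $h:A\times B\to\mathbb R$ is *semicontinuous* if it is lower semicontinuous (lsc) in $x$ and upper semicontinuous in $y$. It is *separable on* $C\times D$ if it has the form $\alpha(x)+\beta(y)$ there. It *has a value on* $C\times D$ if $\inf_C\sup_Dh=\sup_D\inf_Ch$. If a semicontinuous $h$ has a value on a compact product $C\times D$, then any minimizer of $\max_Dh$ and any maximizer of $\min_Ch$ form a saddle point.

We use two known results.

* **Sion's theorem** [14]. A semicontinuous convex-concave bi-function has a value on a product of convex sets, one of which is compact.
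* **The closedness theorem** [5, Theorem 3.1]. Let $A$ be closed, let $h$ be lsc convex in $x$ and concave in $y$, and let $\sup_Bh(\hat x,\cdot)<\infty$ for some $\hat x\in A$. Then (1.2) holds for all continuous convex $f$ if and only if $\bigcup_{y\in B}\operatorname{epi}(h(\cdot,y))^*$ is $w^*$-closed. Here $(h(\cdot,y))^*(u)=\sup_{x\in A}[\langle u,x\rangle-h(x,y)]$ for $u\in X'$.

Let $\phi$ be a real function on a convex set, and let $a\ne b$. The *chord* of $\phi$ over $[a,b]$ is the affine function on $[a,b]$ that agrees with $\phi$ at $a$ and $b$. The *excess* of $\phi$ over $[a,b]$ is $\phi$ minus this chord. We call $[a,b]$ an *arch* of $\phi$ if the excess is positive on $(a,b)$. The supremum of the excess is then the *height* of the arch. Two facts are immediate.

**(A1)** If $\phi$ is lsc, the closure of each component of the set where its excess over $[a,b]$ is positive is an arch. The chord over this arch is nowhere above the chord over $[a,b]$. In particular, an lsc function is convex if and only if it has no arch.

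**(A2)** If $f$ is convex, every arch of $\phi+f$ is an arch of $\phi$.

**Definition.** A semicontinuous $h$ is *essentially convex-concave* if

* $h$ is separable on $I\times B$ whenever $I$ is an arch of some $h(\cdot,y)$, and
* $h$ is separable on $A\times J$ whenever $J$ is an arch of some $-h(x,\cdot)$.

**Lemma 2.1.** *Let $\phi:[a,b]\to\mathbb R$ be lsc, with $\phi(a)=\phi(b)=0$ and $\phi>0$ on $(a,b)$.*

(a) *If $\theta\le\phi$ is differentiable and $\theta(s)=\phi(s)$ for some $s\in(a,b)$, then $s$ is an endpoint of an arch.*

(b) *Every arch $I_0$ begins a sequence of arches $I_0\subset I_1\subset\cdots$ with nondecreasing heights, such that consecutive arches share an endpoint and the smaller value $m_k$ of $\phi$ at the endpoints of $I_k$ tends to $0$.*

*Proof.* (a) By symmetry, let $\theta'(s)\ge0$. The chord over $[s,b]$ has negative slope, so $\phi$ lies strictly above it just to the right of $s$. Apply (A1).

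(b) If $m_k=0$, put $I_{k+1}=I_k$. Otherwise $I_k=[s,t]$ with $a<s<t<b$, and by symmetry we may assume $m_k=\phi(t)$. Let $\ell$ be the chord over $[a,t]$. On $[s,t)$ we have $\ell<\phi(t)$, while the chord over $I_k$ is at least $\phi(t)$. By (A1) there is an arch $I_{k+1}=[s',t]$ with $s'<s$ and $\phi(s')\le\ell(s')$, and its height is at least that of $I_k$. Moreover,

$$m_{k+1}\le\frac{s'-a}{t-a}\,m_k\le\Big(1-\frac{|I_0|}{b-a}\Big)m_k.\qquad\square$$

**Lemma 2.2.** *Let $\operatorname{int}A\neq\emptyset$, and let $\phi:A\to\mathbb R$ be continuous and not convex. A map $\Phi$ on $A$ that is constant on every arch of $\phi$ is constant on a nonempty open set.*

*Proof.* By continuity, $\phi$ has positive excess at some $c$ over a segment $[c-te,c+(1-t)e]\subset\operatorname{int}A$. There is an open convex balanced neighbourhood $W$ of $0$ such that this remains true for all $c'\in c+W$ and $e'\in e+W$. By (A1), $\Phi$ is locally constant, hence constant, on each segment in $c+W$ with direction in $e+W$. Choose $\tau\in(0,1)$ with $\tau(e+W)\subset W$. Then $\Phi(c)=\Phi(c+\tau(e+w))=\Phi(c+\tau w)$ for all $w\in W$. □

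For noncompact sets we use the following growth condition.

**(G)** Each $-h(\cdot,y)$ is majorized on $A$, and each $h(x,\cdot)$ is majorized on $B$, by a continuous convex function.

For semicontinuous $h$, it holds automatically if each of $A$ and $B$ is compact, or closed and finite-dimensional. A continuous convex $g$ is *admissible* if $\sup_{y\in B}[h(\hat x,y)-g(y)]<\infty$ for some $\hat x\in A$.

**Lemma 2.3.** (a) *Let $p:A\to\mathbb R$ be lsc, with $p+f_0\ge0$ for a continuous convex $f_0$. Let $I\subset A$ be a segment and $\gamma<\min_Ip$. There is a continuous convex $f$ such that $f=0$ on $I$, $p+f\ge\gamma$ on $A$, and $f-f_0$ is bounded below.*

(b) *Let $h$ be semicontinuous and satisfy* (G). *If (1.3) holds for all continuous convex $f$ and all admissible $g$, then $h+u+v$ has a value on every rectangle for all $u\in X'$ and $v\in Y'$.*

*Proof.* (a) Since $I$ is compact, there is a continuous seminorm such that $p(x)>\gamma$ whenever $x\in A$ and the associated distance $d(x)$ to $I$ is less than $1$. With $M=\max_If_0$, take $f=(f_0-M)_++|M+\gamma|\,d$.

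(b) The hypotheses pass to $h+u+v$, so let $u=v=0$. Suppose that $\max_J\min_Ih<\gamma'<\gamma<\min_I\max_Jh$ on a rectangle $I\times J$. Part (a) gives $f$ vanishing on $I$ with $\max_Jh+f\ge\gamma$ on $A$. Symmetrically, it gives an admissible $g$ vanishing on $J$ with $\min_Ih-g\le\gamma'$ on $B$. The left side of (1.3) is then at least $\gamma$ and the right side is at most $\gamma'$, a contradiction. □

The next lemma is an elementary analogue of Shapley's theorem on $2\times2$ submatrices [12]. We use it only as a tool and claim no novelty for it.

**Lemma 2.4.** *If a semicontinuous $h$ has a value on every rectangle, then it has a value on $C\times D$ for all nonempty convex $C\subset A$ and $D\subset B$, one of which is compact.*

*Proof.* We first prove the following claim. If $D$ is compact and $h$ has a value on $I\times D'$ for all segments $I\subset C$ and all nonempty compact convex $D'\subset D$, then $h$ has a value on $C\times D$.

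We may assume that $\gamma=\inf_C\max_Dh$ is finite. The sets $F(x)=\{y\in D:h(x,y)\ge\gamma\}$, $x\in C$, are nonempty and compact. By Zorn's lemma there is a minimal compact convex $D'\subset D$ meeting all of them.

Suppose that $D'$ has two points, and take a continuous affine $\ell$ with opposite signs at these points. By minimality, there are $x_0,x_1\in C$ with $\ell>0$ on $F(x_0)\cap D'$ and $\ell<0$ on $F(x_1)\cap D'$. But the value of $h$ on $[x_0,x_1]\times D'$ is at least $\gamma$, so $F(x_0)\cap F(x_1)\cap D'\ne\emptyset$. This is a contradiction. Hence $D'$ is a single point $y$, and $\inf_Ch(\cdot,y)\ge\gamma$ proves the claim.

The compact convex subsets of a segment are segments. The claim with the variables exchanged therefore gives a value on $I\times D'$ for every segment $I$ and every convex $D'$. The claim itself now gives the lemma for compact $D$. The case of compact $C$ is symmetric. □

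## 3 A Converse Minimax Theorem

We now characterize global stability.

**Theorem 3.1 (Converse Minimax Theorem).** *Let $h:A\times B\to\mathbb R$ be semicontinuous. The following are equivalent:*

(i) *$h$ is essentially convex-concave;*

(ii) *$h+f-g$ has a value on $C\times D$ for all nonempty convex $C\subset A$ and $D\subset B$, one of which is compact, and all lsc convex $f:C\to\mathbb R$ and $g:D\to\mathbb R$;*

(iii) *$h+u+v$ has a value on every rectangle for all $u\in X'$ and $v\in Y'$.*

*If $A$ and $B$ are compact, they are also equivalent to:*

(iv) *$h$ is globally stable.*

*Proof.* Clearly (ii) implies (iii). For compact $A$ and $B$, (ii) implies (iv), and (iv) implies (iii) by Lemma 2.3. Two implications remain.

**(i) ⇒ (ii).** By (A2), $h+f-g$ is essentially convex-concave on $C\times D$. By Lemma 2.4, it suffices to show that an essentially convex-concave $H$ on a rectangle has a saddle point.

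Recall that the convex envelope of an lsc real function on a segment is continuous, agrees with the function at the endpoints, and is affine on each component of the open set where the two differ. By (A1), their difference at $x$ is the supremum of the excesses at $x$ over arches containing $x$, or $0$ if there is no such arch.

All the functions $H(\cdot,y)$ have the same arches and the same excesses over them. Hence the difference $\alpha\ge0$ between $H(\cdot,y)$ and its convex envelope does not depend on $y$. Likewise, the difference $\beta\ge0$ between the concave envelope of $H(x,\cdot)$ and $H(x,\cdot)$ does not depend on $x$. Thus

$$k(x,y)=H(x,y)-\alpha(x)+\beta(y)$$

is convex-concave and separately continuous. By Sion's theorem it has a saddle point $(\bar x,\bar y)$.

Suppose that $\bar x$ lies in a component $(x_0,x_1)$ of $\{\alpha>0\}$. The function $k(\cdot,\bar y)$ is affine on $[x_0,x_1]$ and has an interior minimizer, so it is constant there. Since $[x_0,x_1]$ is an arch of $H(\cdot,\bar y)$, separability gives $k(x_0,\cdot)=k(\bar x,\cdot)$. Replacing $\bar x$ by $x_0$, we may assume $\alpha(\bar x)=0$. Similarly we may assume $\beta(\bar y)=0$. Then, for all $x$ and $y$,

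$$H(\bar x,y)\le k(\bar x,y)\le k(x,\bar y)\le H(x,\bar y).$$

**(iii) ⇒ (i).** By symmetry, it suffices to show that $h(\cdot,y')-h(\cdot,y)$ is constant on each arch $I$ of $h(\cdot,y)$, for each $y'\ne y$. We parametrize $I\times[y,y']$ by $[0,1]^2$. Thus $[0,1]$ is an arch of $h(\cdot,0)$, and $h(x,y)+ux+vy$ has a saddle point on each $[a,b]\times[0,1]$ for all $u,v\in\mathbb R$. Put

$$p_v(x)=\max_{0\le y\le1}\,[h(x,y)+vy].$$

Each $p_v$ is finite and lsc, and $0\le p_{v'}-p_v\le v'-v$ for $v\le v'$. Therefore *the excess of $p_v$ over a fixed interval at a fixed point is $1$-Lipschitz in $v$.* Upper semicontinuity in $y$ gives the pointwise limits

$$p_v\downarrow h(\cdot,0)\quad(v\to-\infty),\qquad p_v-v\downarrow h(\cdot,1)\quad(v\to+\infty). \tag{3.1}$$

For $a<c<b$, say that $u$ *balances* $p_v$ on $(a,c,b)$ if $p_v(x)+ux$ has the same minimum on $[a,c]$ as on $[c,b]$. Such a $u$ exists, because the difference of the minima is continuous in $u$ and has opposite signs as $u\to\pm\infty$.

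*Step 1. Let the excess of $p_w$ over $[a,b]$ at $c$ exceed $\eta>0$. If $u$ balances $p_w$ on $(a,c,b)$, then it balances $p_v$ on $(a,c,b)$ whenever $|v-w|\le\eta$.*

By lower semicontinuity, the excess exceeds $\eta$ on some $(c-\delta,c+\delta)\subset(a,b)$. For $|v-w|\le\eta$, the excess of $p_v$ is positive there. So no linear perturbation of $p_v$ attains its minimum over $[a,b]$ in that interval.

For each such $v$, choose a balancing number $u(v)$, with $u(w)=u$. Choose also an optimal $y(v)$ for the maximizer of $h(x,y)+u(v)x+vy$ on $[a,b]\times[0,1]$. This bi-function has one saddle point $(x,y(v))$ with $x\le c-\delta$ and another with $x\ge c+\delta$.

Let $(x,y(v))$ and $(x',y(v'))$ be saddle points for $v$ and $v'$. Adding their saddle inequalities gives the usual monotonicity relation (cf. [11])

$$(u(v)-u(v'))(x-x')\le(v-v')(y(v)-y(v')).$$

We may take $x$ and $x'$ on opposite sides of $c$, in either order. Hence

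$$2\delta\,|u(v)-u(v')|\le(v-v')(y(v)-y(v')).$$

Divide the interval from $w$ to $v$ into $N$ equal parts and add these inequalities. The right sides telescope, giving $2\delta|u(v)-u(w)|\le\eta/N$. Letting $N\to\infty$ yields $u(v)=u$.

*Step 2. Let $[a,b]$ be an arch of $p_w$ of height greater than $2\eta>0$. For $|v-w|\le\eta$, it is an arch of $p_v$, and $p_v(b)-p_v(a)=p_w(b)-p_w(a)$.*

Take $c$ at which the excess exceeds $2\eta$, and let $-u$ be the slope of the chord of $p_w$. The minimizers of $p_w(x)+ux$ on $[a,b]$ are exactly $a$ and $b$. By Step 1, $u$ balances $p_v$ on $(a,c,b)$. The excess of $p_v$ at $c$ exceeds $\eta$, so $c$ does not minimize $p_v(x)+ux$ on $[a,b]$.

Suppose that some $a'\in(a,c)$ does. Then $u$ balances $p_v$ on $(a',c,b)$. Also, $p_v(a')$ is not above the chord over $[a,b]$, so the excess of $p_v$ over $[a',b]$ at $c$ exceeds $\eta$. Step 1, with $v$ and $w$ exchanged, shows that $u$ balances $p_w$ on $(a',c,b)$. This is impossible, since $b$ is the only minimizer of $p_w(x)+ux$ on $[a',b]$.

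The interval $(c,b)$ is excluded in the same way. So the minimizers of $p_v(x)+ux$ on $[a,b]$ are exactly $a$ and $b$, as required.

*Step 3. If $[a,b]$ is an arch of $p_w$, then $p_v-p_w$ is constant on $[a,b]$ for every $v\in\mathbb R$.*

By Step 2, the set of $v$ for which $[a,b]$ is an arch of $p_v$ is open. On its component $T$ containing $w$, the slope of the chord is constant. Let $\phi_v$ be the excess of $p_v$ over $[a,b]$.

Let $z\in T$, and let $s$ be an endpoint of an arch $I_0$ of $\phi_z$. We claim that

$$\phi_v(s)=\phi_z(s)\quad\text{for all $v$ near $z$.} \tag{3.2}$$

Let the height of $I_0$ exceed $3\eta>0$, and take $v\in T$ with $|v-z|\le\eta$. Let $(I_k)$ be the sequence given by Lemma 2.1(b) for $\phi_z$. By Step 2, $\phi_v-\phi_z$ has equal values at the two endpoints of each $I_k$. Consecutive arches share an endpoint, so all these values equal $\kappa=\phi_v(s)-\phi_z(s)$. Since $\phi_v\ge0$, we have $\kappa\ge-m_k$ for all $k$, and so $\kappa\ge0$. But $I_0$ is also an arch of $\phi_v$, of height greater than $2\eta$. Exchanging $v$ and $z$ gives $\kappa\le0$, which proves (3.2).

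Now fix $v_0\in T$, $x_0\in[a,b]$ and $\tau<\phi_{v_0}(x_0)$. For large $M$, the parabola $\theta(x)=\tau-M(x-x_0)^2$ lies strictly below $\phi_{v_0}$ on $[a,b]$. The function

$$\mu(v)=\min_{[a,b]}(\phi_v-\theta)$$

is continuous, and $\mu(v_0)>0$. Suppose that $\mu(z)=0$ for some $z\in T$. Since $\theta$ is negative at $a$ and $b$, the minimum is attained at some $s\in(a,b)$. By Lemma 2.1(a) and (3.2), $\mu\le0$ near $z$. Thus $\{v\in T:\mu(v)\le0\}$ is open and closed in $T$. It omits $v_0$, so it is empty.

It follows that $\phi_v(x_0)>\tau$ on $T$, and hence that $\phi_v\ge\phi_{v_0}$. As $v_0$ was arbitrary, $\phi_v$ is independent of $v\in T$. By continuity in $v$, a finite endpoint of the open interval $T$ would belong to $T$. So $T=\mathbb R$, and Step 3 follows.

*Step 4. Conclusion.*

Write $x\sim x'$ if $p_v(x)-p_v(x')$ does not depend on $v$. By Step 3, all points of an arch of any $p_v$ are equivalent.

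The excess of $h(\cdot,0)$ over $[0,1]$ has a positive minimum on each compact interval $K\subset(0,1)$. We have $p_v\ge h(\cdot,0)$, with convergence at $0$ and $1$ as $v\to-\infty$. So the excess of $p_v$ over $[0,1]$ is positive on $K$ for some $v$, and by (A1) $K$ lies in an arch of $p_v$. Hence all points of $(0,1)$ are equivalent.

If $p_v(0)=\liminf_{x\downarrow0}p_v(x)$ for every $v$, then passing to the lower limit in $p_v(x)-p_v(1/2)$ gives $0\sim1/2$. Otherwise some $p_v$ has positive excess over $[0,1]$ on an interval $(0,\varepsilon)$. Then $0$ is an endpoint of an arch of $p_v$, and again $0\sim1/2$. Likewise $1\sim1/2$.

Now (3.1) gives $h(x,0)-h(x',0)=h(x,1)-h(x',1)$ for all $x,x'\in[0,1]$. □

Call a semicontinuous $h$ *nowhere separable* if at least one of the following holds.

**(N1)** $h$ is not separable on any $I\times B$ or $A\times J$, where $I$ and $J$ are nondegenerate segments.

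**(N2)** $h$ is separately continuous, $A$ and $B$ have interior points, and $h$ is not separable on any $U\times B$ or $A\times V$, where $U\subset A$ and $V\subset B$ are nonempty open sets.

**Corollary 3.2.** (a) *A nowhere separable $h$ satisfies* (i)–(iii) *of Theorem 3.1 if and only if it is convex-concave.*

(b) *Let $A\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be convex bodies. Let $h$ be continuous on $A\times B$ and real analytic in its interior. Then $h$ is globally stable if and only if it is convex-concave or separable.*

*Proof.* Convex-concave and separable bi-functions satisfy (i). Conversely, assume (i). Under (N1) there are no arches, so $h$ is convex-concave by (A1). Under (N2), apply Lemma 2.2 with $\Phi(x)$ the class of $h(x,\cdot)$ modulo constants, and argue symmetrically in $y$. In (b), the identity theorem shows that $h$ is either separable or satisfies (N2). □

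In the next theorem, the standing hypothesis of [5] becomes part of the characterization.

**Theorem 3.3.** *Let $A$ be closed, and let $h$ be semicontinuous, nowhere separable and satisfy* (G). *The following are equivalent:*

(i) *$h$ is convex-concave, and $\bigcup_{y\in B}\operatorname{epi}(h(\cdot,y)-g(y))^*$ is $w^*$-closed for each admissible $g$;*

(ii) *for each continuous convex $f$ and each admissible $g$, (1.3) holds and the supremum on its right side is attained.*

*Proof.* If (ii) holds, then $h$ is convex-concave by Lemma 2.3(b) and Corollary 3.2(a). For convex-concave $h$, the equivalence is the closedness theorem applied to each $h-g$. □

We now perturb only $x$, as in [5].

**Theorem 3.4.** *Let $A$ and $B$ be compact, let $h$ be continuous, and let each $h(x,\cdot)$ have a unique maximizer $\rho(x)$. The following are equivalent:*

(i) *whenever $h(\cdot,\rho(x))$ has positive excess at $x$ over a segment $I$, the map $\rho$ is constant near $x$ on $I$;*

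(ii) *(1.2) holds for each continuous convex $f$.*

*In this case $\rho$ is constant on every arch of $p=\max_Bh$. In particular, $p$ is convex if $\rho$ is constant on no nondegenerate segment.*

*Proof.* Both $p$ and $\rho$ are continuous.

Assume (ii), and let $\ell$ be a continuous affine function with $\ell\le p$ on a segment $I$. Apply Lemma 2.3(a) to $p-\ell$ with $\gamma=-\varepsilon$, and then (1.2) to $f-\ell$. This gives $y_\varepsilon$ with $h(\cdot,y_\varepsilon)\ge\ell-\varepsilon$ on $I$. By compactness, some $y$ satisfies $h(\cdot,y)\ge\ell$ on $I$. Necessarily $y=\rho(x)$ at every $x\in I$ where $\ell(x)=p(x)$.

In particular, $\rho$ has equal values at the endpoints of each arch of $p$. Fix an arch $[a,b]$, identified with a real interval, and let $\phi$ be the excess over it. Lemma 2.1(b) and continuity give $\rho=\rho(a)$ at the endpoints of every arch in $[a,b]$. These endpoints are dense by Lemma 2.1(a), because the minimizers of $\phi(x)+M(x-x_0)^2$ tend to $x_0$ as $M\to\infty$. Hence $\rho$ is constant on $[a,b]$.

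Now suppose that $\rho$ is not constant near an interior point $x$ of a segment $I$. Then $x$ is interior to no arch of $p|_I$, so $p|_I$ agrees at $x$ with its convex envelope. It therefore has an affine minorant $\ell$ with $\ell(x)=p(x)$. Thus $h(\cdot,\rho(x))\ge\ell$ on $I$, with equality at $x$, and (i) follows.

Conversely, assume (i). Let $x_0$ minimize $p+f$, with value $\gamma$, and put $y_0=\rho(x_0)$. We must show that $h(x_1,y_0)+f(x_1)\ge\gamma$ for each $x_1\in A$. This is clear if $\rho(x_1)=y_0$.

Otherwise, let $[x_0,s]$ be the largest initial part of $[x_0,x_1]$ on which $\rho=y_0$. There are points $z_k\in(x_0,x_1)$ tending to $s$ at which $\rho$ is not locally constant on this segment. By (i), $F_k=h(\cdot,\rho(z_k))+f$ has nonpositive excess at $z_k$ over $[x_0,x_1]$. Since $F_k(x_0)\le\gamma\le F_k(z_k)$, we obtain $F_k(x_1)\ge\gamma$. Let $k\to\infty$ and use $\rho(z_k)\to y_0$. □

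The first example shows that the two sources of stability can occur together. The second shows that, in contrast with the convex-concave case of [5, 8], linear perturbations on the whole of $A\times B$ do not suffice as tests.

**Example 3.5.** Let $A=B=[-1,1]$. Let $\sigma$ be any lsc real function with $\sigma=0$ on $[0,1]$ and $\sigma(s)\ge|s|$ for $s<0$. Put

$$h(x,y)=x_+y_++\sigma(x)-\sigma(y).$$

Each $h(\cdot,y)$ and each $-h(x,\cdot)$ has an affine minorant that is exact on $[0,1]$. So all arches lie in $[-1,0]$, where the coupling term vanishes, and $h$ is globally stable. If $\sigma(s)=|s|(2+\sin(1/s))$ for $s<0$, then $h$ is not separable, not quasiconvex in $x$, and not quasiconcave in $y$.

**Example 3.6.** Let $A=[-1,1]^2$, $B=[-1,1]$ and $h(x,y)=-x_1^2+x_2y$. Every linear perturbation splits into a minimization in $x_1$ and a bilinear game, so it has a saddle point. By Corollary 3.2(b), however, $h$ is not globally stable. Indeed, for $f(x)=|x_1-x_2|$ the two sides of (1.2) are $0$ and $-1$.

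## 4 Applications

We first determine which programs on a compact convex set have no duality gap under all convex perturbations of the objective and all changes of the right-hand side. Let $Z$ be a Hausdorff locally convex space. Let $S\subset Z$ be a closed convex cone with $S\cap(-S)=\{0\}$ and dual cone $S^+$. A map $G:A\to Z$ is $S$-convex exactly when $\lambda\circ G$ is convex for all $\lambda\in S^+$.

**Theorem 4.1 (Stable Duality and Farkas Lemma without Convexity).** *Let $A$ be compact, let $\varphi:A\to\mathbb R$ be lsc, and let $G:A\to Z$ be continuous. The following are equivalent:*

(i) *$G$ is $S$-convex and is constant on every arch of $\varphi$;*

(ii) *for each continuous convex $f$ and each $b\in Z$, with $\inf\emptyset=+\infty$,*

$$\inf_{x\in A,\ G(x)\in b-S}[\varphi(x)+f(x)]=\sup_{\lambda\in S^+}\inf_{x\in A}\,[\varphi(x)+f(x)+\langle\lambda,G(x)-b\rangle];$$

(iii) *for each continuous convex $f$ and each $b\in Z$, the function $\varphi+f$ is positive on $\{x\in A:G(x)\in b-S\}$ if and only if $\varphi+f+\langle\lambda,G-b\rangle$ is positive on $A$ for some $\lambda\in S^+$.*

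*If $\operatorname{int}A\ne\emptyset$, $\varphi$ is continuous and $G$ is constant on no nonempty open set, these statements hold exactly when $\varphi$ is convex and $G$ is $S$-convex.*

*Proof.* By compactness, (iii) says that one side in (ii) is positive if and only if the other is. Adding constants to $f$ shows that (ii) and (iii) are equivalent.

Put $h(x,\lambda)=\varphi(x)+\langle\lambda,G(x)\rangle$ on $A\times S^+$, with the $w^*$-topology on $Z'$. Under (i), $h$ is essentially convex-concave by (A2), and Theorem 3.1 gives (ii).

Assume (ii) and fix $f$. The set

$$K=\{(G(x),\varphi(x)+f(x)):x\in A\}+S\times\mathbb R_+$$

is the epigraph of the left side of (ii) as a function of $b$, so it is convex. Let $J\subset S^+$ be a segment and let $g$ be continuous and convex. By Sion's theorem, the function $((b,r),\lambda)\mapsto r+\langle\lambda,b\rangle-g(\lambda)$ has a value on $K\times J$. Its upper and lower values are those of $h+f-g$ on $A\times J$. By Theorem 3.1, $h$ is essentially convex-concave on $A\times J$.

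Taking $J=[0,\lambda]$, we see that $\lambda\circ G$ is constant on the arches of $\varphi$ and on those of $\varphi+\lambda\circ G$, for each $\lambda\in S^+$. Since $S^+$ separates the points of $Z$, $G$ is constant on the arches of $\varphi$.

It also follows, by (A1), that every excess of $\varphi+t\lambda\circ G$ at a point $c$ is at most $\varphi(c)-\min_A\varphi$, for all $t>0$. Letting $t\to\infty$ shows that $\lambda\circ G$ is convex. This proves (i). The last assertion follows from Lemma 2.2. □

Finally, we give a counterpart of Corollary 3.2(b) for games that need not be zero-sum. Let $A\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be convex bodies, and let $h_1,h_2$ be real analytic near $A\times B$. Player 1 chooses $x$ to minimize $h_1(x,y)+f(x)$, and player 2 chooses $y$ to minimize $h_2(x,y)+g(y)$.

We say that the *interaction is multidimensional* if some set $\nabla_yh_i(A,y)$ is not contained in a line and some set $\nabla_xh_j(x,B)$ is not contained in a line. This holds, for example, if one of the mixed Hessians has rank at least two at one point.

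**Theorem 4.2 (Stable Pure Equilibria).** *For an analytic game as above with multidimensional interaction, the following are equivalent:*

(i) *either $h_1$ is convex in $x$ and $h_2$ is convex in $y$, or $w_1h_1-w_2h_2$ is separable for some $w_1,w_2\ge0$, not both zero;*

(ii) *the game has a pure Nash equilibrium for all continuous convex $f$ and $g$.*

*Proof.* Assume (i). The convex case is classical [2]. If $w_1h_1-w_2h_2=\alpha(x)+\beta(y)$ with positive weights, then any minimizer of the weighted potential $w_1h_1-\beta+w_1f+w_2g$ is an equilibrium [9]. If one weight is zero, one player has a dominant strategy, and the other plays a best reply to it.

Assume (ii). Then every linear perturbation has an equilibrium on every rectangle $I\times J$. To see this, add $N\operatorname{dist}(\cdot,I)$ and $N\operatorname{dist}(\cdot,J)$ to the two costs and take a limit point of equilibria as $N\to\infty$.

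By symmetry, we may suppose that $h_1$ is not convex in $x$. There is then a nonempty open set $O$ of triples $(x,x',y)\in\operatorname{int}(A\times A\times B)$, with $x\neq x'$, such that $h_1(\cdot,y)$ is strictly concave on $[x,x']$. Put

$$\Delta_i(x,x',y)=\nabla_yh_i(x',y)-\nabla_yh_i(x,y).$$

We claim that

$$\langle\Delta_1,e\rangle\langle\Delta_2,e\rangle\ge0\quad\text{on }O,\text{ for all }e\in\mathbb R^m. \tag{4.1}$$

Otherwise $\langle\Delta_1,e\rangle>0>\langle\Delta_2,e\rangle$ for some triple in $O$ and some $e$. Add a linear function of the first variable to $h_1$ so that player 1 is indifferent between $x$ and $x'$ against $y$. Add a linear function of the second variable to $h_2$ so that its derivative in direction $e$ is positive at $(x,y)$ and negative at $(x',y)$.

On $[x,x']\times[y-\varepsilon e,y+\varepsilon e]$, with $\varepsilon$ small, the best replies of player 1 are endpoints. The unique best replies form the cycle

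$$x\to y-\varepsilon e\to x'\to y+\varepsilon e\to x.$$

So there is no equilibrium on this rectangle, which proves (4.1).

By (4.1), $\Delta_1\wedge\Delta_2=0$ on $O$, and hence on $A\times A\times B$ by analyticity. Choose $i$, points $x_1,x_2,x_3\in A$ and an open ball $V\subset B$ such that the three vectors $\nabla_yh_i(x_k,y)$ are not collinear for any $y\in V$. Let $j$ be the other index, and fix $y\in V$.

For each pair $(x_k,x_l)$, the vector $\Delta_j$ is a multiple of $\Delta_i$. Summing around the triangle shows that the three multipliers have a common value $\lambda(y)$, which depends smoothly on $y$. For any $x\in A$, the vector $(\Delta_j-\lambda(y)\Delta_i)(x_k,x,y)$ is therefore independent of $k$. Its exterior product with each $\Delta_i(x_k,x,y)$ vanishes. Two of these three vectors are linearly independent, so it is zero. Hence $\Delta_j=\lambda(y)\Delta_i$ on $A\times A\times V$.

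Both $\Delta_i$ and $\Delta_j$ are gradients in $y$, so $\nabla\lambda\wedge\Delta_i=0$ for all $x,x'$. Noncollinearity forces $\nabla\lambda=0$. Thus $h_j-\lambda h_i$ is separable on $A\times V$, and by analyticity on $A\times B$. Finally, the analytic map $\Delta_i$ does not vanish identically on $O$, so (4.1) gives $\lambda\ge0$. □

The assumption on the interaction cannot be dropped. On $[0,1]^2$, the costs $h_1=-x^2-xy$ and $h_2=-e^{x+y}$ do not satisfy (i). They are submodular, so (ii) holds by Topkis's theorem [16].
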